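# Optimal Sample Error Bounds for Learning the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

When the kernel of a regularization method is selected from a class $\mathcal K$, the sample error is usually bounded by uniform convergence over a union of Hilbert space balls. In this way Micchelli, Pontil, Wu and Zhou obtained the leading term $\sqrt{R/\lambda}$, where $R$ is the Rademacher complexity of the kernel sections and $\lambda$ is the regularization parameter. We show that the square root can be removed for every uniformly bounded class. We then prove a bound in terms of the operator norm entropy of $\mathcal K$, valid for convex losses and every rule of selecting the kernel. For support vector machines we give matching lower bounds. These determine the worst-case expected sample error, up to constants, for every polynomial rate of entropy growth. For every entropy exponent other than one, the answer is smaller than any bound obtainable by uniform convergence over the balls. We also treat classes of finite pseudo-dimension and several families of Gaussians.

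**Keywords:** Learning the kernel, sample error, regularization, metric entropy, support vector machine, Gaussians

**Mathematics Subject Classification:** 68T05, 68Q32

## 1 Introduction

Let $\mathbf z=\{(x_i,y_i):i\in\mathbb N_m\}$ be an i.i.d. sample from a distribution $\rho$ on $X\times Y$, where $Y\subseteq\mathbb R$ and $\mathbb N_m=\{1,\dots,m\}$. For a nonnegative loss $\ell$, write

$$\mathcal E(f)=\mathbb E\,\ell(y,f(x)),\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i\in\mathbb N_m}\ell(y_i,f(x_i)).$$

A kernel $K$, with reproducing kernel Hilbert space $\mathcal H_K$, and a parameter $\lambda>0$ determine the estimator

$$f_{\mathbf z,K}=\operatorname*{argmin}_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.1}$$

To learn the kernel is to choose $K_{\mathbf z}$ from a class $\mathcal K$, using the same sample, and to output $f_{\mathbf z}=f_{\mathbf z,K_{\mathbf z}}$. The most studied rule is

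$$K_{\mathbf z}\in\operatorname*{argmin}_{K\in\mathcal K}\ \min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.2}$$

Our upper bounds allow any rule. They include the *two-stage rule* proposed in [19, Section 6], which minimizes $\mathcal E_{\mathbf z}(f_{\mathbf z,K})$ over $K$. Throughout we assume that

$$\kappa=\sup_{K\in\mathcal K}\sup_{x\in X}\sqrt{K(x,x)}<\infty,$$

so that $\|f\|_\infty\le\kappa\|f\|_K$. As is customary, we take all suprema and selection rules to be measurable.

Let $\pi_T$ denote truncation to $[-T,T]$, where $0<T\le\infty$. The subject of this paper is the *sample error*

$$\mathcal S_{\mathbf z}=\mathcal S_{\mathbf z}(m,\lambda,f,T)=\big\{\mathcal E(\pi_Tf_{\mathbf z})-\mathcal E_{\mathbf z}(\pi_Tf_{\mathbf z})\big\}+\big\{\mathcal E_{\mathbf z}(f)-\mathcal E(f)\big\}.\tag{1.3}$$

Here $f$ is a fixed bounded function, so the second term has mean zero. The main theorem of Micchelli, Pontil, Wu and Zhou [19, Theorem 3.4] bounds $\mathcal S_{\mathbf z}$ through the class of sections $\mathcal K_0=\{K_x=K(x,\cdot):K\in\mathcal K,\ x\in X\}$ and its Rademacher complexity

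$$R(\mathcal K_0,m)=\mathbb E\sup_{g\in\mathcal K_0}\Big|\frac1m\sum_{i\in\mathbb N_m}\xi_ig(x_i)\Big|,$$

where the $\xi_i$ are independent random signs. For the hinge loss their leading term is $4\sqrt{R(\mathcal K_0,m)/\lambda}$; see also [25].

Sharper bounds are known for small classes. If $\mathcal K$ has pseudo-dimension $d$, the Rademacher chaos method of Ying and Campbell [24], refined in [16], gives the order $\sqrt{d\log m/(\lambda m)}$. The covering argument of Srebro and Ben-David [20] gives $\sqrt{(d+1/\lambda)/m}$ up to logarithms. For the convex hull of $N$ kernels, Cortes, Mohri and Rostamizadeh [7] obtain $\sqrt{\log N/(\lambda m)}$. All these bounds hold uniformly over a union of balls whose radius is of order $\lambda^{-1/2}$.

A second line of work exploits the fact that (1.1) is a minimizer. For a fixed kernel it is stable, with coefficient of order $1/(\lambda m)$ [3], and the regularized objective converges at that rate [21]. The general tail bounds for stable algorithms [4, 11] were recently made sharp [9, 23]. In them the stability coefficient is multiplied by $\log(1/\delta)$, so a union bound over a cover of $\mathcal K$ multiplies $1/(\lambda m)$ by the entropy of the cover. Stability has also been applied to particular rules for combining finitely many kernels [6, 8] and to data-dependent hypothesis sets [12].

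We prove two upper bounds. The first has a short proof and replaces $4\sqrt{R(\mathcal K_0,m)/\lambda}$ by $R(\mathcal K_0,m)/\lambda$. The second, which is our main result, involves the entropy $H(\varepsilon)$ of $\mathcal K$ and comes with matching lower bounds. For the hinge loss, $T=1$ and $\kappa\le1$, the outcome is as follows. Constants are omitted and all entries are truncated at one.

| Assumption on $\mathcal K$ | Uniform convergence cannot beat | Worst-case $\mathbb E\,\mathcal S_{\mathbf z}$ |
|---|---|---|
| pseudo-dimension at most $d$, $5\le d\le\lambda^{-1/2}$ | $(\lambda m)^{-1/2}$ | $(\lambda m)^{-1}+\sqrt{d\log(2/\lambda)/m}$ |
| $H(\varepsilon)\le\varepsilon^{-p}$, $0<p\le1$ | $(\lambda m)^{-1/2}$ | $(\lambda m)^{-1}+\lambda^{-p/(1+p)}m^{-1/2}$ |
| $H(\varepsilon)\le\varepsilon^{-p}$, $1<p<2$ | $\lambda^{-1/2}m^{-1/(2p)}$ | $\lambda^{-p/2}m^{-1/2}$ |
| $H(\varepsilon)\le\varepsilon^{-2}$ | $\lambda^{-1/2}m^{-1/4}$ | $\lambda^{-1}m^{-1/2}\log(2+\lambda\sqrt m)$ |
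| $H(\varepsilon)\le\varepsilon^{-p}$, $p>2$ | $\lambda^{-1/2}m^{-1/(2p)}$ | $\lambda^{-1}m^{-1/p}$ |

Section 2 justifies the middle column. The results are stated in Section 3 and proved in Section 4. Section 5 specializes them to Gaussians, and Section 6 describes their limits.

## 2 Is uniform convergence enough?

We first show that no refinement of the complexity estimates for the balls could give our results. In this section $\ell(y,s)=(1-ys)_+$ and $Y=\{-1,1\}$. Call a subset of $X$ *noisy* if both labels have conditional probability $1/2$ at each of its points.

**Lemma 2.1.** *If $\Omega_1,\dots,\Omega_k$ are disjoint noisy sets, each of probability at least $1/(4k)$, then*

$$\mathbb E\sum_{j\in\mathbb N_k}\Big|\frac1m\sum_{i:\,x_i\in\Omega_j}y_i\Big|\ge\frac16\min\Big\{1,\sqrt{\frac km}\Big\}.$$

**Proof.** The sum $S=\sum_{x_i\in\Omega_j}y_i$ satisfies $\mathbb ES^2=t\ge m/(4k)$ and $\mathbb ES^4\le t+3t^2$. Hölder's inequality gives

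$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac t{\sqrt{1+3t}}.$$

The last expression increases with $t$, so the expectation in the lemma is at least $(16+12m/k)^{-1/2}$. ■

The uniform approach estimates the quantity

$$U=\mathbb E\sup\big\{\mathcal E(\pi_1f)-\mathcal E_{\mathbf z}(\pi_1f):K\in\mathcal K,\ \|f\|_K\le\lambda^{-1/2}\big\}.$$

**Proposition 2.2.** *Let $\lambda,t\in(0,1]$.*

(i) *There are a distribution and a single kernel with $\kappa=1$ for which $U\ge\frac16\min\{1,(2\lambda m)^{-1/2}\}$.*

(ii) *There are a distribution and a class of at most $2^m$ kernels with $\kappa^2=t$, hence $R(\mathcal K_0,m)\le t$, for which $U\ge\frac16\min\{1,\sqrt{t/\lambda}\}$.*

**Proof.** Let $X$ consist of $k$ equally likely noisy points. Then

$$\mathcal E(\pi_1f)-\mathcal E_{\mathbf z}(\pi_1f)=\frac1m\sum_iy_i\pi_1f(x_i).$$

For (i), take $k=\lfloor1/\lambda\rfloor$ and the identity matrix as kernel. The ball contains every function $\sigma:X\to\{-1,1\}$.

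For (ii), take $k=m$ and the kernels $t\sigma(x)\sigma(x')$. The balls contain every $h\sigma$ with $h=\min\{1,\sqrt{t/\lambda}\}$. In both cases Lemma 2.1 applies. ■

Part (i), together with part (ii) for $t=\frac12m^{-1/p}$, gives the middle column of the table; see (3.3) below.

## 3 Error bounds

We assume that $\ell(y,\cdot)$ is convex. Following [19], put

$$\Phi(t)=\sup_{y\in Y,\ |s|\le t}\ell(y,s),\qquad \gamma=\sqrt{\Phi(0)/\lambda},\qquad \tau=\min\{T,\kappa\gamma\},$$

and let $L(t)$ be the smallest common Lipschitz constant of the functions $\ell(y,\cdot)$ on $[-t,t]$. We suppose that $\Phi$ is finite and, to exclude trivial cases, that $\kappa\gamma>0$.

One more constant is needed. Choose $A_0,A_1\ge0$ such that

$$c^2\le A_0+A_1\ell(y,s)\quad\text{for all } y\in Y,\ |s|\le\kappa\gamma,\ c\in\partial\ell(y,s),\tag{3.1}$$

where $\partial$ is the subdifferential in $s$, and set

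$$\Lambda=\sqrt{A_0+A_1\Phi(0)}.$$

This is no restriction, since $A_0=L(2\kappa\gamma)^2$, $A_1=0$ always works. For the hinge loss we may take $\Lambda=1$. For the square loss with $Y=[-M,M]$, the choice $A_0=0$, $A_1=4$ gives $\Lambda=2M$.

**Theorem 3.1.** *For every selection rule, every bounded $f$ and every $\delta\in(0,1)$, with confidence $1-\delta$,*

$$\mathcal S_{\mathbf z}\le\frac{L(\tau)\Lambda}{\lambda}R(\mathcal K_0,m)+\big(\Phi(\tau)+\Phi(\|f\|_\infty)\big)\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*The first term alone bounds $\mathbb E\,\mathcal S_{\mathbf z}$.*

The leading term in [19, Theorem 3.4] is $4L(\tau)\vartheta$, with $\vartheta=\gamma\sqrt{R(\mathcal K_0,m)}$. Ours is $L(\tau)\Lambda\Phi(0)^{-1}\vartheta^2$.

For smaller classes the dependence on $\lambda$ can be improved much further.

**Definition 3.2.** For $\mathbf x\in X^{2m}$, let $K(\mathbf x)$ be the Gram matrix of $K$ and set

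$$d_{\mathbf x}(K,K')=\frac1{2m}\|K(\mathbf x)-K'(\mathbf x)\|_{\rm op}.$$

The *entropy* $H(\varepsilon)$ is the supremum over $\mathbf x$ of the logarithm of the least number of sets of $d_{\mathbf x}$-diameter at most $\varepsilon$ that cover $\mathcal K$.

The entropy is finite and nonincreasing in $\varepsilon$. We suppress its dependence on $m$. Since

$$d_{\mathbf x}(K,K')\le\frac1{2m}\|K(\mathbf x)-K'(\mathbf x)\|_{\rm F}\le\|K-K'\|_\infty,\tag{3.2}$$

it is no larger than the corresponding empirical $L^2$ or uniform entropy. In particular,

$$|\mathcal K|\le2^k\ \text{ and }\ \sup_{K,K'\in\mathcal K}\|K-K'\|_\infty\le k^{-1/p}\quad\Longrightarrow\quad H(\varepsilon)\le\varepsilon^{-p}\ \text{ for all }\varepsilon>0.\tag{3.3}$$

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Put*

$$\mathcal D(m,\lambda)=\inf_{0<\alpha\le\varepsilon}\left\{\frac{CL(\tau)\Lambda}{\lambda}\left(\frac{\kappa^2}m+\kappa\sqrt{\frac\varepsilon m}+\alpha+\frac1{\sqrt m}\int_\alpha^\varepsilon\sqrt{H(t)}\,dt\right)+2\Phi(\tau)\sqrt{\frac{H(\varepsilon)}m}\right\}.$$

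*For every selection rule and every bounded $f$ we have $\mathbb E\,\mathcal S_{\mathbf z}\le\mathcal D(m,\lambda)$. Moreover, for every $\delta\in(0,1)$, with confidence $1-\delta$,*

$$\mathcal S_{\mathbf z}\le\mathcal D(m,\lambda)+\big(2\Phi(\tau)+\Phi(\|f\|_\infty)\big)\sqrt{\frac{\log(2/\delta)}m}.$$

Thus only the entropy at scales below $\varepsilon$ is multiplied by $1/\lambda$. To state the resulting rates, define

$$V_p(m,\lambda)=\begin{cases}\lambda^{-p/(1+p)}m^{-1/2},&0<p\le1,\\ \lambda^{-p/2}m^{-1/2},&1<p<2,\\ \lambda^{-1}m^{-1/2}\log(2+\lambda\sqrt m),&p=2,\\ \lambda^{-1}m^{-1/p},&p>2.\end{cases}$$

Recall that the *pseudo-dimension* of $\mathcal K$ is the VC dimension of the sets $\{(x,x',t):K(x,x')>t\}$, $K\in\mathcal K$.

**Corollary 3.4.** *Let $\kappa\le1$, $\lambda\le1$ and $B=L(\tau)\Lambda+\Phi(\tau)$.*

(i) *If $H(\varepsilon)\le c_0\varepsilon^{-p}$ for all $\varepsilon>0$, then*

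$$\mathcal D(m,\lambda)\le C_{p,c_0}B\Big(\frac1{\lambda m}+V_p(m,\lambda)\Big).$$

(ii) *If $\mathcal K$ has pseudo-dimension at most $d$, where $d\ge1$, then for an absolute constant $C'$,*

$$\mathcal D(m,\lambda)\le C'B\Big(\frac1{\lambda m}+\sqrt{\frac{d\log(2/\lambda)}m}\Big).$$

These bounds are attained by the original rule (1.2).

**Theorem 3.5.** *Let $\ell$ be the hinge loss, $T=1$, $m\ge1$ and $0<\lambda\le1/64$. Let the kernel be chosen by (1.2), with ties broken arbitrarily. The suprema below range over all $X$, $\rho$ and classes with $\kappa\le1$ that satisfy the stated condition.*

(i) *For every $p>0$, with constants depending only on $p$,*

$$\sup_{H(\varepsilon)\le\varepsilon^{-p}\ \forall\varepsilon}\mathbb E\,\mathcal S_{\mathbf z}\asymp\min\Big\{1,\ \frac1{\lambda m}+V_p(m,\lambda)\Big\}.$$

(ii) *For $5\le d\le\lambda^{-1/2}$, with absolute constants,*

$$\sup_{\text{pseudo-dimension}\,\le\, d}\mathbb E\,\mathcal S_{\mathbf z}\asymp\min\Big\{1,\ \frac1{\lambda m}+\sqrt{\frac{d\log(2/\lambda)}m}\Big\}.$$

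(iii) *For every $k\in\mathbb N_m$ there are a distribution and a class with $\kappa\le1$ such that*

$$\mathbb E\,\mathcal S_{\mathbf z}\ge\frac16\sqrt{\frac km}\ge\frac{R(\mathcal K_0,m)}{36\lambda}.$$

## 4 Estimating the sample error

### 4.1 Upper bounds

Let $\xi$ be uniform on $\{-1,1\}^m$. For another probability measure $\nu$ on this cube, write $\mathbb E_\nu$ for its expectation and $\mathrm{KL}(\nu)$ for its relative entropy with respect to the uniform measure. We use four known facts.

**Lemma 4.1.**

(i) (Contraction [18].) *If the $\phi_i$ are $L$-Lipschitz and $t_i,A$ are real functions on an index set, then*

$$\mathbb E\sup_u\Big\{\sum_i\xi_i\phi_i(t_i(u))+A(u)\Big\}\le\mathbb E\sup_u\Big\{L\sum_i\xi_it_i(u)+A(u)\Big\}.$$

(ii) (Bounded differences [2].) *If a function $W$ of $m$ independent variables changes by at most $b$ when one variable is changed, then $\log\mathbb Ee^{\theta W}\le\theta\,\mathbb EW+\theta^2mb^2/8$.*

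(iii) (Entropy inequalities [2].) *For every $G$ on the cube, $\log\mathbb Ee^G=\max_\nu\{\mathbb E_\nu G-\mathrm{KL}(\nu)\}$. If $\nu$ has mean $\mu$, then $\mathrm{KL}(\nu)\ge\sum_i\varphi(\mu_i)$, where*

$$\varphi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\ge0.$$

(iv) (Krahmer, Mendelson and Rauhut [15, Theorem 3.5(a) and (2.1)].) *For a finite set $\mathcal M$ of matrices with $m$ columns and operator norm covering numbers $\mathscr N(\mathcal M,t)$,*

$$\mathbb E\max_{A\in\mathcal M}\|A\xi\|_2\le C_1\Big(\max_{A\in\mathcal M}\|A\|_{\rm F}+\int_0^\infty\sqrt{\log\mathscr N(\mathcal M,t)}\,dt\Big),$$

*where $C_1$ is an absolute constant.*

The next lemma contains the representer theorem and the usual estimate for a change of measure; compare [22, Chapter 5]. Given finitely many points $(x_j,y_j)$ and a probability vector $w$, let $f_{w,K}$ minimize $\sum_jw_j\ell(y_j,f(x_j))+\lambda\|f\|_K^2$.

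**Lemma 4.2.** *We have $\|f_{w,K}\|_\infty\le\kappa\gamma$. There are $c_j\in\partial\ell(y_j,f_{w,K}(x_j))$ such that*

$$f_{w,K}=-\frac1{2\lambda}\sum_jw_jc_jK_{x_j},\qquad\sum_jw_jc_j^2\le\Lambda^2.\tag{4.1}$$

*With the same $c_j$, every probability vector $w'$ satisfies*

$$\|f_{w',K}-f_{w,K}\|_K\le\frac1{2\lambda}\Big\|\sum_j(w'_j-w_j)c_jK_{x_j}\Big\|_K.\tag{4.2}$$

**Proof.** Comparison with the zero function shows that the minimal value is at most $\Phi(0)$. Hence $\|f_{w,K}\|_K\le\gamma$, and the weighted loss of $f_{w,K}$ is at most $\Phi(0)$.

The identity in (4.1) is the optimality condition. Where $w_j=0$ we take any subgradient for $c_j$. Averaging (3.1) gives the inequality in (4.1).

Finally, $\sum_j(w'_j-w_j)c_jK_{x_j}$ is a subgradient of the $w'$-objective at $f_{w,K}$, and zero is a subgradient at $f_{w',K}$. That objective is $2\lambda$-strongly convex, which gives (4.2). ■

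Write $L=L(\tau)$ and $\psi(y,s)=\ell(y,\pi_\tau s)$. This function takes values in $[0,\Phi(\tau)]$ and is $L$-Lipschitz in $s\in\mathbb R$. By Lemma 4.2, $\pi_Tf_{\mathbf z,K}=\pi_\tau f_{\mathbf z,K}$. Hence, whatever the selection rule, the first term of (1.3) is at most

$$\Delta_{\mathbf z}=\sup_{K\in\mathcal K}\big\{\mathcal E(\pi_\tau f_{\mathbf z,K})-\mathcal E_{\mathbf z}(\pi_\tau f_{\mathbf z,K})\big\}.$$

For the second term, Hoeffding's inequality gives, with confidence $1-\delta/2$,

$$\mathcal E_{\mathbf z}(f)-\mathcal E(f)\le\Phi(\|f\|_\infty)\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{4.3}$$

**Proof of Theorem 3.1.** By (4.1), $\frac1m\sum_i|c_i|\le\Lambda$. So every $f_{\mathbf z,K}$ belongs to the absolutely convex hull $\mathcal F$ of $\frac\Lambda{2\lambda}\mathcal K_0$, which does not depend on the sample. Therefore

$$\Delta_{\mathbf z}\le W(\mathbf z):=\sup_{g\in\mathcal F}\{\mathcal E(\pi_\tau g)-\mathcal E_{\mathbf z}(\pi_\tau g)\}.$$

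Symmetrization and contraction give

$$\mathbb EW\le2L\,\mathbb E\sup_{g\in\mathcal F}\frac1m\sum_i\xi_ig(x_i)=\frac{L\Lambda}\lambda R(\mathcal K_0,m).$$

The function $W$ has bounded differences $\Phi(\tau)/m$. With confidence $1-\delta/2$ it thus exceeds its mean by at most $\Phi(\tau)\sqrt{\log(2/\delta)/(2m)}$. Now add (4.3). ■

For Theorem 3.3 we work on a double sample. Fix points $(x_j,y_j)$ indexed by $j=(i,s)\in I=\mathbb N_m\times\{-1,1\}$, and write $\mathbf x=(x_j)_{j\in I}$. For $\mu\in[-1,1]^m$, let $f_{\mu,K}$ be the solution with weights

$$w_{i,s}=\frac{1+s\mu_i}{2m}.$$

For a sign vector $\xi$, the function $f_{\xi,K}$ is then trained on the points $(i,\xi_i)$. For $g\in\mathbb R^I$ put

$$\Gamma(\xi,g)=\frac1m\sum_{i\in\mathbb N_m}\xi_i\big\{\psi(y_{i,-1},g_{i,-1})-\psi(y_{i,1},g_{i,1})\big\}.$$

This is the error of $g$ on the unused half minus its error on the training half. In such expressions we identify a function with its vector of values on $\mathbf x$.

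Fix a set $\mathcal C\subseteq\mathcal K$ of $d_{\mathbf x}$-diameter at most $\varepsilon$ and a kernel $\bar K\in\mathcal C$. Define

$$D_K=\frac{K(\mathbf x)-\bar K(\mathbf x)}{2m},\qquad\mathcal P=\Big\{\frac{\Lambda\sqrt m}\lambda D_Kv:K\in\mathcal C,\ \|v\|_2\le1\Big\}.$$

We first split the effect of changing the kernel into an element of $\mathcal P$ and a small element of the single space $\mathcal H_{\bar K}$. Perturbation bounds with respect to the kernel, in other norms, appear in [5].

**Lemma 4.3.** *For every sign vector $\xi$ and every $K\in\mathcal C$, we have on $\mathbf x$*

$$f_{\xi,K}=f_{\xi,\bar K}+g+e,\qquad\text{where}\quad\|g\|_{\bar K}\le\frac{\Lambda\sqrt\varepsilon}\lambda,\quad e\in\mathcal P.$$

**Proof.** Let $u=(w_jc_j)$ and $\bar u=(w_j\bar c_j)$ be the coefficient vectors in (4.1) for $K$ and $\bar K$. Since $w_j\in\{0,1/m\}$, both have Euclidean norm at most $\Lambda/\sqrt m$. The identity holds with

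$$g=-\frac1{2\lambda}\sum_j(u_j-\bar u_j)\bar K_{x_j},\qquad e=-\frac m\lambda D_Ku\in\mathcal P.$$

Subdifferentials are monotone, so

$$0\le\sum_jw_j(c_j-\bar c_j)\big(f_{\xi,K}(x_j)-f_{\xi,\bar K}(x_j)\big)=-2\lambda\|g\|_{\bar K}^2+\langle u-\bar u,e\rangle.$$

As $\|e\|_2\le\Lambda\varepsilon\sqrt m/\lambda$, the last inner product is at most $2\Lambda^2\varepsilon/\lambda$. ■

Next we estimate the size of $\mathcal P$. Let $D_K^s$ be the submatrix of $D_K$ formed by the columns $(i,s)$, $i\in\mathbb N_m$.

**Lemma 4.4.** *For $0<\alpha\le\varepsilon$ and an absolute constant $C_2$,*

$$Q:=\max_{s=\pm1}\frac1{\sqrt m}\mathbb E\sup_{K\in\mathcal C}\|D_K^s\xi\|_2\le C_2\Big(\kappa\sqrt{\frac\varepsilon m}+\alpha+\frac1{\sqrt m}\int_\alpha^\varepsilon\sqrt{H(t)}\,dt\Big).$$

**Proof.** Clearly $Q\le\varepsilon$, so we may assume $2\alpha<\varepsilon$. Choose a $2\alpha$-net $\mathcal C'\subseteq\mathcal C$ with at most $e^{H(2\alpha)}$ elements. Replacing $\mathcal C$ by $\mathcal C'$ changes $Q$ by at most $2\alpha$.

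We apply Lemma 4.1(iv) to $\mathcal M=\{D_K^s:K\in\mathcal C'\}$. Each $D_K$ is a difference of two positive semidefinite matrices of trace at most $\kappa^2$. Therefore

$$\|D_K^s\|_{\rm F}^2\le\|D_K\|_{\rm op}\|D_K\|_{\rm tr}\le2\kappa^2\varepsilon.$$

Moreover, $\log\mathscr N(\mathcal M,t)$ is at most $H(\max\{t,2\alpha\})$ and vanishes for $t>\varepsilon$. The entropy integral is thus at most

$$2\alpha\sqrt{H(2\alpha)}+\int_{2\alpha}^\varepsilon\sqrt{H(t)}\,dt\le2\int_\alpha^\varepsilon\sqrt{H(t)}\,dt.\qquad■$$

To sum over the sets $\mathcal C$ we need exponential moments, whereas (4.2) is most effective in mean square. The following lemma connects the two. Its covariance condition is a form of spectral independence [1]. The idea of paying relative entropy to reduce correlations is familiar from mean-field approximation, see Eldan [10]. We give a direct variational proof.

**Lemma 4.5.** *For every $G:\{-1,1\}^m\to\mathbb R$ there is a probability measure $\nu$, with mean $\mu$, such that*

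$$\log\mathbb Ee^G\le\mathbb E_\nu G-\tfrac12\mathrm{KL}(\nu)\tag{4.4}$$

*and, for all vectors $h_1,\dots,h_m$ in a Hilbert space,*

$$\mathbb E_\nu\Big\|\sum_i(\xi_i-\mu_i)h_i\Big\|^2\le2\sum_i(1-\mu_i^2)\|h_i\|^2.\tag{4.5}$$

**Proof.** Let $\nu$ maximize the continuous function

$$J(\nu)=\mathbb E_\nu G-\mathrm{KL}(\nu)+\frac12\sum_i\varphi(\mathbb E_\nu\xi_i)$$

on the simplex of probability measures. By Lemma 4.1(iii),

$$\log\mathbb Ee^G\le J(\nu)\le\mathbb E_\nu G-\tfrac12\mathrm{KL}(\nu).$$

This is (4.4).

Let $\Sigma$ be the covariance matrix of $\nu$ and let $v\in\mathbb R^m$. For small $|t|$, the measure $\nu_t=(1+t\langle v,\xi-\mu\rangle)\nu$ is a probability measure with mean $\mu+t\Sigma v$. If $|\mu_i|=1$, then $(\Sigma v)_i=0$.

The second derivative of $\mathrm{KL}(\nu_t)$ at zero is $\langle v,\Sigma v\rangle$, and $\varphi''(t)=1/(1-t^2)$. Since $J(\nu_t)$ is maximal at $t=0$,

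$$\sum_{i:\,|\mu_i|<1}\frac{(\Sigma v)_i^2}{1-\mu_i^2}\le2\langle v,\Sigma v\rangle.$$

The Cauchy–Schwarz inequality now gives

$$\langle v,\Sigma v\rangle^2\le2\langle v,\Sigma v\rangle\sum_i(1-\mu_i^2)v_i^2.$$

This proves (4.5) for scalars. Summing over an orthonormal basis of the span of the $h_i$ gives the general case. ■

**Lemma 4.6.** *Let $F(\xi)=\sup_{K\in\mathcal C}\Gamma(\xi,f_{\xi,K})$. For all $\theta>0$,*

$$\log\mathbb Ee^{\theta F}\le\theta\,\frac{2L\Lambda}\lambda\Big(\frac{\kappa^2}m+\kappa\sqrt{\frac\varepsilon m}+Q\Big)+\frac{\theta^2\Phi(\tau)^2}m.$$

**Proof.** Take $\nu$ and $\mu$ from Lemma 4.5 with $G=\theta F$. Put $f_0=f_{\mu,\bar K}$, and let $w_j,c_j$ be its weights and coefficients in (4.1). None of these depends on $\xi$.

By (4.2),

$$\|f_{\xi,\bar K}-f_0\|_{\bar K}\le\frac1{4\lambda m}\Big\|\sum_i(\xi_i-\mu_i)h_i\Big\|_{\bar K},\qquad h_i=c_{i,1}\bar K_{x_{i,1}}-c_{i,-1}\bar K_{x_{i,-1}}.$$

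Apply the inequality $t(1-t)\|a-b\|^2\le t\|a\|^2+(1-t)\|b\|^2$ with $t=(1+\mu_i)/2$. It yields

$$\sum_i(1-\mu_i^2)\|h_i\|_{\bar K}^2\le4m\kappa^2\sum_jw_jc_j^2\le4m\kappa^2\Lambda^2.$$

Hence (4.5) gives $\mathbb E_\nu\|f_{\xi,\bar K}-f_0\|_{\bar K}^2\le\kappa^2\Lambda^2/(2\lambda^2m)$. The function

$$r(\xi)=\|f_{\xi,\bar K}-f_0\|_{\bar K}+\frac{\Lambda\sqrt\varepsilon}\lambda$$

therefore satisfies

$$(\mathbb E_\nu r^2)^{1/2}\le r_0:=\frac\Lambda\lambda\Big(\frac\kappa{\sqrt m}+\sqrt\varepsilon\Big).$$

For $\zeta>0$ define

$$W(\xi)=\sup_{g\in\mathcal H_{\bar K},\ e\in\mathcal P}\big\{\Gamma(\xi,f_0+g+e)-\zeta\|g\|_{\bar K}^2\big\}.$$

By Lemma 4.3, $F\le W+\zeta r^2$ pointwise. The index set in $W$ does not depend on $\xi$, so $W$ has bounded differences $2\Phi(\tau)/m$. Lemma 4.1(ii) and (iii) give

$$\theta\,\mathbb E_\nu W-\tfrac12\mathrm{KL}(\nu)\le\tfrac12\log\mathbb Ee^{2\theta W}\le\theta\,\mathbb EW+\frac{\theta^2\Phi(\tau)^2}m.$$

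Combining this with (4.4), we obtain

$$\log\mathbb Ee^{\theta F}\le\theta(\mathbb EW+\zeta r_0^2)+\frac{\theta^2\Phi(\tau)^2}m.\tag{4.6}$$

To bound $\mathbb EW$, split $\Gamma$ into its two halves $s=\pm1$, give each half of the penalty, and apply contraction. The contribution of $f_0$ has mean zero, so

$$\begin{aligned}\mathbb EW&\le\sum_{s=\pm1}\left(\mathbb E\sup_g\Big\{\frac Lm\sum_i\xi_ig(x_{i,s})-\frac\zeta2\|g\|_{\bar K}^2\Big\}+\frac Lm\mathbb E\sup_{e\in\mathcal P}\sum_i\xi_ie_{i,s}\right)\\&=\sum_{s=\pm1}\left(\frac{L^2}{2\zeta m^2}\mathbb E\Big\|\sum_i\xi_i\bar K_{x_{i,s}}\Big\|_{\bar K}^2+\frac{L\Lambda}{\lambda\sqrt m}\mathbb E\sup_{K\in\mathcal C}\|D_K^s\xi\|_2\right)\\&\le\frac{L^2\kappa^2}{\zeta m}+\frac{2L\Lambda}\lambda Q.\end{aligned}$$

Insert this in (4.6) and use $\inf_{\zeta>0}\{L^2\kappa^2/(\zeta m)+\zeta r_0^2\}=2L\kappa r_0/\sqrt m$. ■

**Proof of Theorem 3.3.** Let the $2m$ points now be drawn independently from $\rho$. The two halves determined by $\xi$ are independent samples of size $m$. By Jensen's inequality,

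$$\mathbb Ee^{\theta\Delta_{\mathbf z}}\le\mathbb E\exp\Big(\theta\sup_{K\in\mathcal K}\Gamma(\xi,f_{\xi,K})\Big).$$

Condition on the $2m$ points and cover $\mathcal K$ by at most $e^{H(\varepsilon)}$ sets of diameter at most $\varepsilon$. Bound the exponential of the supremum by the sum over these sets, and apply Lemmas 4.6 and 4.4. For $0<\alpha\le\varepsilon$ this gives

$$\log\mathbb Ee^{\theta\Delta_{\mathbf z}}\le H(\varepsilon)+\theta A+\frac{\theta^2\Phi(\tau)^2}m,$$

where $A$ is the first summand in the definition of $\mathcal D(m,\lambda)$, with $C=2+2C_2$.

Jensen's inequality and optimization in $\theta$ give $\mathbb E\Delta_{\mathbf z}\le A+2\Phi(\tau)\sqrt{H(\varepsilon)/m}$. Markov's inequality gives, with confidence $1-\delta/2$,

$$\Delta_{\mathbf z}\le A+2\Phi(\tau)\sqrt{\frac{H(\varepsilon)+\log(2/\delta)}m}.$$

Split the square root, take the infimum over the deterministic parameters $\alpha,\varepsilon$, and add (4.3). ■

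**Proof of Corollary 3.4.** For (i), substitute the following parameters in the definition of $\mathcal D(m,\lambda)$.

- If $p\le1$, take $\varepsilon=\lambda^{2/(1+p)}$ and $\alpha\to0$. The integral is $O(\varepsilon^{1-p/2})=O(\sqrt\varepsilon)$, and $\sqrt\varepsilon/\lambda=\varepsilon^{-p/2}=\lambda^{-p/(1+p)}$.
- If $1<p<2$, take $\varepsilon=\lambda$ and $\alpha\to0$. The integral and $\sqrt\varepsilon$ are both $O(\lambda^{1-p/2})$.
- If $p=2$, take $\varepsilon=\lambda$ and $\alpha=\min\{\lambda,m^{-1/2}\}$. The integral is $O(\log(2+\lambda\sqrt m))$.
- If $p>2$, take $\varepsilon=1$ and $\alpha=m^{-1/p}$. The integral is $O(m^{1/2-1/p})$.

For (ii), we use Haussler's bound [13]. Under any probability measure, a class of $[-1,1]$-valued functions of pseudo-dimension at most $d$ is covered by at most $e(d+1)(4e/t)^d$ balls of $L^1$-radius $t\le1$. Apply it to the uniform measure on the pairs of points of $\mathbf x$. By (3.2), each ball meets $\mathcal K$ in a set of $d_{\mathbf x}$-diameter at most $2\sqrt t$. Hence $H(\varepsilon)=O(d\log(2/\varepsilon))$ for $\varepsilon\le1$. Now take $\varepsilon=\lambda^2$ and $\alpha\to0$. ■

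### 4.2 Lower bounds

We work in the setting of Theorem 3.5. The truncated hinge loss is $\ell(y,\pi_1s)=\chi(ys)$, where $\chi(s)=1-\pi_1s$. It is at most $\ell(y,s)$, and its conditional mean at a noisy point equals one for every $s$. We will use the elementary inequality

$$\frac12\chi(v)+\frac{v^2}4\ge\frac14+\frac12(v-1)_+,\qquad v\in\mathbb R,\tag{4.7}$$

which is an equality at $v=1$.

The constructions make many kernels equally good for $\rho$, so that (1.2) chooses among them by fitting the noise.

**Lemma 4.7.** *Suppose that $(K,g)$ minimizes $\mathcal E(\pi_1g)+\lambda\|g\|_K^2$ over $K\in\mathcal K$ and $g\in\mathcal H_K$, and that $\|g\|_\infty\le1$. Then, for every sample,*

$$\mathcal E(\pi_1f_{\mathbf z})-\mathcal E_{\mathbf z}(\pi_1f_{\mathbf z})\ge\mathcal E(g)-\mathcal E_{\mathbf z}(g).$$

**Proof.** The hypothesis and (1.2) give, respectively,

$$\mathcal E(\pi_1f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2\ge\mathcal E(g)+\lambda\|g\|_K^2,\qquad\mathcal E_{\mathbf z}(\pi_1f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_{K_{\mathbf z}}^2\le\mathcal E_{\mathbf z}(g)+\lambda\|g\|_K^2.$$

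Subtract the second inequality from the first. ■

Our first construction has rank one kernels.

**Lemma 4.8.** *Let $X=\{o\}\cup\Omega$, where $o$ has probability $1/2$ and label $1$, and $\Omega$ is a finite set of equally likely noisy points. Let $\mathcal F$ be a finite set of functions $g:X\to[-1,1]$ with $g(o)=1$. The kernels $K_g(x,x')=4\lambda g(x)g(x')$, $g\in\mathcal F$, satisfy $\kappa\le1$,*

$$\|K_g-K_{g'}\|_\infty\le8\lambda\|g-g'\|_\infty\qquad\text{and}\qquad\mathbb E\,\mathcal S_{\mathbf z}\ge\mathbb E\max_{g\in\mathcal F}\frac1m\sum_{i:\,x_i\in\Omega}y_ig(x_i).$$

**Proof.** The first two assertions are immediate. The space $\mathcal H_{K_g}$ consists of the functions $vg$, with squared norm $v^2/(4\lambda)$. The objective in Lemma 4.7 equals $\frac12+\frac12\chi(v)+v^2/4$. By (4.7), every pair $(K_g,g)$ is a minimizer.

Finally, $\mathcal E(g)-\mathcal E_{\mathbf z}(g)$ differs from $\frac1m\sum_{x_i\in\Omega}y_ig(x_i)$ by a centered variable that does not depend on $g$. ■

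The second construction uses the corner of the hinge loss to turn a very small change of the kernel into a large change of the solution. It shows that the term $\kappa\sqrt{\varepsilon/m}$ in Theorem 3.3 is necessary.

**Lemma 4.9.** *Let $k,r\ge1$ be integers, put $q=2^r$, and suppose that $\eta:=8\lambda kq^2\le1$. There are a distribution and a class of $2^{kr}$ kernels, with $\kappa\le1$, uniform diameter at most $8\lambda\eta$ and pseudo-dimension less than $5k$, such that*

$$\mathbb E\,\mathcal S_{\mathbf z}\ge\frac16\min\Big\{1,\sqrt{\frac{kr}m}\Big\}.$$

**Proof.** The space $X$ has three parts, with the uniform distribution inside each:

- a point $o$, with probability $1/2$ and label $1$;
- points $a_{j,\omega}$, for $j\in\mathbb N_k$ and $\omega\in\{-1,1\}^r$, with total probability $1/4$ and label $1$;
- noisy points $b_{j,s}$, for $j\in\mathbb N_k$ and $s\in\mathbb N_r$, with total probability $1/4$.

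Given $\sigma=(\sigma_1,\dots,\sigma_k)$ with $\sigma_j\in\{-1,1\}^r$, set $\iota_{j,\omega}=1$ if $\omega=\sigma_j$ and $\iota_{j,\omega}=0$ otherwise. Consider the space of functions with real parameters $v,w_{j,\omega}$ given by

$$f(o)=v,\qquad f(a_{j,\omega})=(1-\eta\iota_{j,\omega})v+\eta w_{j,\omega},\qquad f(b_{j,s})=\sum_\omega\omega_sw_{j,\omega}.$$

The parameters are determined by $f$. Give this space the norm

$$\|f\|^2=\frac{v^2}{4\lambda}+q\sum_{j,\omega}w_{j,\omega}^2.$$

Its reproducing kernel is $K_\sigma(x,x')=4\lambda\phi_\sigma(x)\phi_\sigma(x')+K'(x,x')$. Here $\phi_\sigma$ is the function with $v=1$ and $w=0$, and $K'$ does not depend on $\sigma$.

On the three parts of $X$, the diagonal of $K_\sigma$ is at most $4\lambda$, $4\lambda+\eta^2/q$ and $1$, respectively. So $\kappa\le1$. Since $0\le\phi_\sigma\le1$ and $\|\phi_\sigma-\phi_{\sigma'}\|_\infty\le\eta$, the diameter is at most $8\lambda\eta$.

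The value $K_\sigma(x,x')$ depends on $\sigma$ only through which of $x,x'$ lie in the $k$-element set $\{a_{j,\sigma_j}:j\in\mathbb N_k\}$. On any $5k$ pairs the class therefore has at most

$$\sum_{i\le k}\binom{10k}i\le(10e)^k<2^{5k}$$

restrictions. This bounds the pseudo-dimension.

The objective in Lemma 4.7 is

$$\frac14+\frac12\chi(v)+\frac{v^2}4+\sum_{j,\omega}\Big\{\frac1{4kq}\chi\big((1-\eta\iota_{j,\omega})v+\eta w_{j,\omega}\big)+\lambda qw_{j,\omega}^2\Big\}.$$

For fixed $w$, the sum is nonincreasing and $\frac14$-Lipschitz in $v$. By (4.7), $v=1$ is optimal.

Let $v=1$. A summand with $\iota_{j,\omega}=0$ attains its minimum, zero, at $w_{j,\omega}=0$. A summand with $\iota_{j,\omega}=1$ does not increase when $w_{j,\omega}$ is projected onto $[0,1]$. On that interval it equals $\lambda q\{1+(1-w_{j,\omega})^2\}$, which is least at $w_{j,\omega}=1$.

Thus the function $g_\sigma$ with $v=1$ and $w=\iota$ is optimal for $K_\sigma$, and its objective value does not depend on $\sigma$. It equals $1$ at $o$ and at every $a_{j,\omega}$, and $g_\sigma(b_{j,s})=(\sigma_j)_s$. These functions realize all sign patterns on the $kr$ noisy points. Lemmas 4.7 and 2.1 finish the proof. ■

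**Proof of Theorem 3.5.** The upper bounds follow from Theorem 3.3, Corollary 3.4 with $B\le3$, and the trivial bound $\mathbb E\,\mathcal S_{\mathbf z}\le2$. For the lower bounds it suffices to realize the two summands separately.

*The term $1/(\lambda m)$.* Take the identity kernel on $N$ equally likely points, all with label $1$. This class has zero entropy and zero pseudo-dimension. If $x$ occurs $n_x$ times in the sample, then $f_{\mathbf z}(x)=\min\{1,n_x/(2\lambda m)\}$. Hence

$$\mathbb E\,\mathcal S_{\mathbf z}\ge\min\Big\{1,\frac1{2\lambda m}\Big\}-\frac mN,$$

and we let $N\to\infty$.

*Part (i), $p\le1$.* Apply Lemma 4.9 with $r=1$ and $k=\lfloor(64\lambda)^{-2p/(1+p)}\rfloor\ge1$. Then $\eta=32\lambda k\le1/2$, and the diameter is at most $256\lambda^2k\le k^{-1/p}$. The entropy condition follows from (3.3), and $\sqrt{k/m}\asymp V_p(m,\lambda)$.

*Part (i), $p>1$ and $p\ne2$.* In Lemma 4.8, let $|\Omega|=k$ and let $\mathcal F$ realize all patterns of values $\pm h$ on $\Omega$, where $0<h\le1$. There are $2^k$ kernels, of diameter at most $16\lambda h$, and Lemma 2.1 gives

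$$\mathbb E\,\mathcal S_{\mathbf z}\ge\frac h6\min\Big\{1,\sqrt{\frac km}\Big\}.\tag{4.8}$$

For $1<p<2$, take $h=1$ and $k=\lfloor(16\lambda)^{-p}\rfloor$. For $p>2$, take $k=m$ and $h=\min\{1,m^{-1/p}/(16\lambda)\}$. In both cases (3.3) applies and (4.8) has the required order.

*Part (i), $p=2$.* Put $k=\lfloor(32\lambda)^{-2}\rfloor$ and $J=\max\{1,\lfloor\log_4(m/k)\rfloor\}$. Let $|\Omega|=k4^J$, and for each $j\in\mathbb N_J$ fix a partition of $\Omega$ into $k4^j$ equal cells. On $\Omega$, let $\mathcal F$ consist of all sums $\sum_{j\le J}2^{-j}g_j$, where $g_j$ is a sign function constant on the cells of the $j$-th partition.

Fixing the first $i$ summands leaves a set of kernels of diameter at most $16\lambda2^{-i}$. The logarithm of the number of such choices is at most $k4^i$. So $H(\varepsilon)=0$ for $\varepsilon\ge16\lambda$. For smaller $\varepsilon$, choose $i\ge1$ with $16\lambda2^{-i}\le\varepsilon<32\lambda2^{-i}$ to get

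$$H(\varepsilon)\le k(32\lambda/\varepsilon)^2\le\varepsilon^{-2}.$$

The $g_j$ can be chosen separately, so Lemmas 4.8 and 2.1 give

$$\mathbb E\,\mathcal S_{\mathbf z}\ge\frac16\sum_{j\in\mathbb N_J}2^{-j}\min\Big\{1,\sqrt{\frac{k4^j}m}\Big\}.$$

If $4k>m$, this is at least $1/12$. Otherwise it equals $\frac J6\sqrt{k/m}$, and $\lambda\sqrt m<2^{J+1}$ implies $3J\ge\log(2+\lambda\sqrt m)$.

*Part (ii).* Take $k=\lfloor d/5\rfloor$, and let $r$ be the largest integer with $8\lambda k4^r\le1$. Since $8\lambda k\le\frac85\sqrt\lambda\le\frac15$, we have $r\ge1$ and $4^{r+1}>5/(8\sqrt\lambda)$. Hence $kr$ is at least a constant multiple of $d\log(2/\lambda)$, and Lemma 4.9 applies.

*Part (iii).* Use the class behind (4.8) with $h=1$. Its sections are bounded by $4\lambda$ on a space of $k+1$ points. Writing $\rho_X$ for the marginal of $\rho$ on $X$, we get

$$R(\mathcal K_0,m)\le4\lambda\sum_{x\in X}\sqrt{\frac{\rho_X(x)}m}\le4\lambda\sqrt{\frac{k+1}m}\le6\lambda\sqrt{\frac km}.\qquad■$$

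## 5 Learning with Gaussians

For $X\subseteq\mathbb R^n$ we consider three families:

$$\begin{aligned}\mathcal G&=\{\exp(-\sigma\|x-x'\|^2):\sigma>0\},\\ \mathcal G_{\rm cov}&=\{\exp(-\langle x-x',A(x-x')\rangle):A\text{ positive semidefinite}\},\\ \mathcal G_s&=\{\exp(-(\phi(x)-\phi(x'))^2):\|\phi\|_{C^s}\le1\}.\end{aligned}$$

In the last family $X=[0,1]^n$, and a feature $\phi$ is learned in the unit Hölder ball of order $s>0$. All three have $\kappa=1$.

**Proposition 5.1.** *Corollary 3.4(ii) applies to $\mathcal G$ with $d=1$ and to $\mathcal G_{\rm cov}$ with $d=n(n+1)/2$. Corollary 3.4(i) applies to $\mathcal G_s$ with $p=n/s$ and $c_0$ depending only on $n$ and $s$.*

**Proof.** As observed in [20], the logarithms of the kernels in the first two families lie in vector spaces of the stated dimensions. This bounds their pseudo-dimensions.

In the third family, the kernels belonging to $\phi$ and $\phi'$ differ by at most $2\|\phi-\phi'\|_\infty$. The uniform entropy of the Hölder ball is $O(\varepsilon^{-n/s})$ [14]. ■

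To pass to learning rates, let $f_\ell^*$ minimize $\mathcal E$ over all measurable functions, and put

$$\mathcal A^*(\lambda)=\inf_{K\in\mathcal K}\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E(f_\ell^*)+\lambda\|f\|_K^2\big\}.$$

Both (1.2) and the two-stage rule, when their minima are attained, satisfy

$$\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\qquad\text{for all }K\in\mathcal K,\ f\in\mathcal H_K.$$

If truncation at level $T$ does not increase the loss, taking expectations and applying Theorem 3.3 gives

$$\mathbb E\,\mathcal E(\pi_Tf_{\mathbf z})-\mathcal E(f_\ell^*)\le\mathcal D(m,\lambda)+\mathcal A^*(\lambda).\tag{5.1}$$

In the two corollaries below the class is $\mathcal G$ or $\mathcal G_{\rm cov}$, either rule may be used, and $C$ denotes an absolute constant.

### 5.1 Regularized least squares

Let $Y=[-M,M]$, $\ell(y,s)=(y-s)^2$ and $T=M$. Then $L(\tau)\le4M$, $\Phi(\tau)\le4M^2$ and $\Lambda=2M$, so $B\le12M^2$. The excess error is the squared $L^2(\rho_X)$ distance to the regression function. Inequality (5.1) yields the following.

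**Corollary 5.2.** *If $\mathcal A^*(\lambda)\le c\lambda^\beta$ with $0<\beta\le1$, then for $\lambda=m^{-1/(1+\beta)}$,*

$$\mathbb E\|\pi_Mf_{\mathbf z}-f_\ell^*\|_{L^2(\rho_X)}^2\le(c+CM^2)\,m^{-\beta/(1+\beta)}+CM^2\sqrt{\frac{d\log(2m)}m}.$$

For comparison, the exponent of $m^{-1}$ in [19, Corollary 5.4], which concerns the untruncated estimator, is $\beta/(4+4\beta)$.

### 5.2 Support vector machine classification

For the hinge loss and $T=1$ we have $B\le3$. Let $\mathcal R$ be the misclassification probability and $f^*$ the Bayes rule. The comparison inequality

$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f^*)\le\mathcal E(\pi_1f)-\mathcal E(f^*),$$

see [19, (5.4)], and (5.1) give the next result.

**Corollary 5.3.** *If $\mathcal A^*(\lambda)\le c\lambda^\beta$ with $0<\beta\le1$, then for $\lambda=m^{-1/(1+\beta)}$,*

$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f^*)\le(c+C)\,m^{-\beta/(1+\beta)}+C\sqrt{\frac{d\log(2m)}m}.$$

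The corresponding exponent in [19, Corollary 5.5] is $\beta/(2+4\beta)$.

**Example 1.** Take the class $\mathcal G$ and $\lambda=m^{-1/2}$. The bound of [19], with the estimate of $R(\mathcal G_0,m)$ given there, does not tend to zero. The bounds of [20, 24] have order $m^{-1/4}$ up to logarithms. Corollary 3.4 gives $\mathbb E\,\mathcal S_{\mathbf z}=O(\sqrt{\log(2m)/m})$, uniformly in the dimension and the selection rule.

## 6 Discussion

We have bounded the sample error of learning the kernel by studying the regularized solutions in place of the balls that contain them. For the hinge loss the bounds are optimal in both $m$ and $\lambda$ under every polynomial entropy condition. We end with three remarks on their scope.

- The optimality in Theorem 3.5 concerns the sample error. We do not claim that the rates in Corollaries 5.2 and 5.3 are minimax. For rule (1.2), their exponent can also be reached by combining known Rademacher bounds with the standard device of absorbing the deviation into the penalty. That device needs the kernel to minimize the penalized error, and it bounds the excess error rather than (1.3).

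- The lower bounds are worst-case statements, and the extremal classes depend on $m$ and $\lambda$. For a particular class other bounds may be smaller. For example, the bound of [7] for the convex hull of $N$ kernels is preferable to Corollary 3.4(ii) when $N$ is much larger than $1/\lambda$.

- Lemma 4.9 relies on the corner of the hinge loss. We do not know the optimal dependence on $\lambda$ for the square loss. In particular, the exponent $p/(1+p)$ for $p<1$ may be improvable for that loss.
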